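# A short proof of the quadratic bound for lot-sizing with non-inclusive production time windows, early production, backlog and lost sale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit single-item uncapacitated lot-sizing over $T$ periods when each order has a production time window and may, at a price, be produced early, backlogged or lost. Costs consist of nonnegative setup costs and nonnegative unit costs, all time varying. Absi, Kedad-Sidhoum and Dauzère-Pérès showed that three variants of this problem are solvable in $O(T^2)$ time when the windows are non-inclusive (non customer specific). We give a short, self-contained proof that treats the three variants together. One counting argument reduces the mixed integer program to the choice of a sequence of periods, and a one-line recursion finds the best sequence.

**Keywords:** Lot-sizing, production time windows, first-in first-out, dynamic programming, lost sale, backlog, early production.

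## 1 Problem context and definition

This paper deals with planning the production of one item, without capacity limits, for orders that have a release period and a due period. An order is normally produced between these two dates. Subject to penalties, it may also be produced before its release (early production), produced after it is due (backlog), or abandoned in whole or in part (lost sale).

Without release periods, the basic model is that of Wagner and Whitin [12]. Zangwill [14] added backlogs, and Aksen et al. [2] solved the version with lost sales in $O(T^2)$. Production time windows were introduced by Dauzère-Pérès et al. [5]. The windows are called non-inclusive, or Non Customer Specific (NCS), if none of them both starts strictly later and ends strictly earlier than another. For NCS windows that must be respected, Wolsey [13] obtained an $O(T^2)$ algorithm and an equivalence with lot-sizing under inventory bounds. Hwang and van den Heuvel [7] reached the same complexity for inventory bounds with backlogs.

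Absi, Kedad-Sidhoum and Dauzère-Pérès [1] established the $O(T^2)$ bound for three NCS problems with Early production: ULS-TW-EL allows Lost sale, ULS-TW-EB allows Backlog, and ULS-TW-ELB allows both. To our knowledge, theirs is the only earlier proof of the full result. It uses two non-splitting theorems, proved by exchanging quantities between periods, and an ordering property for which the reader is referred to the argument of [5]. Each problem then has its own pair of recursions, with three cases and up to four alternatives per case. Recent treatments of neighboring models rely on Monge exchanges (Paul and Williamson [10]) or on extreme points and regeneration intervals (Mehiri et al. [9]).

Our contribution is a simpler proof of the result of [1]. It needs no exchange argument, no extreme points and no separate treatment of the variants. It rests on three observations.

- A lost order can be attached to a period like any other order, once its cost is capped at the lost sale cost. Lost sales then disappear from the recursion.
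- In any feasible solution, hand out the units first-in first-out, and attach each order to the cheapest period that supplies it. This one step gives non-splitting, ordering, and the passage from aggregate variables to costs per order, which [1] leaves implicit.
- The recursion need not keep the periods in chronological order. A sequence that returns to a period simply pays its setup again.

The tools themselves are classical. Pricing a unit by its production period is the plant location view of Krarup and Bilde [8]. First-in first-out allocation is the north-west corner rule (see Hoffman [6]). Capping a service cost by a penalty is usual in location problems [4], and [2] makes a similar comparison between producing and losing a demand. Serving consecutive blocks of customers goes back to work on connected cost matrices [3]. Our recursion is of Viterbi type [11] and can be seen as a condensed form of those in [1, 13]. No result from these works is assumed below.

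The data are as follows. There are $K\ge 1$ orders. Order $k$ has quantity $d_k>0$ and window $[r_k,u_k]$, with $1\le r_k\le u_k\le T$. Demands with the same window form one order, and the windows are NCS. Period $t$ has a setup cost $s_t$ and unit costs $p_t$, $h_t$, $b_t$, $e_t$, $l_t$ for production, holding, backlog, early production and lost sale. All costs are nonnegative, and no relation between them is required. In particular, we do not need the condition $l_t>e_t>p_t$ of [1]. An option is forbidden by setting $b_t$, $e_t$ or $l_t$ to $+\infty$, with the convention $0\cdot\infty=0$. Running times count arithmetic operations and comparisons.

Section 2 states the model and an example. Section 3 reduces the model to a problem on sequences of periods, which Section 4 solves. Section 5 concludes.

## 2 Mathematical formulation

### 2.1 A formulation for the three problems

For period $t$, the variables are the production $X_t$, the setup indicator $Y_t$, the inventory $I_t$, the backlog $B_t$, and the quantity $E_t$ already produced but not yet released. The lost part of order $k$ is $L_k$. The cumulative quantities produced, due and released, the last two net of lost sales, are

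$$P_t=\sum_{j\le t}X_j,\qquad U_t=\sum_{k:\,u_k\le t}(d_k-L_k),\qquad R_t=\sum_{k:\,r_k\le t}(d_k-L_k),$$

with $P_0=0$. The problem is:

$$\text{Minimize}\quad \sum_{t=1}^T\big(s_tY_t+p_tX_t+h_tI_t+b_tB_t+e_tE_t\big)+\sum_{k=1}^K l_{u_k}L_k \tag{1}$$

subject to, for all $t=1,\dots,T$ and $k=1,\dots,K$,

$$I_t-B_t=P_t-U_t \tag{2}$$

$$P_t-E_t+B_t\le R_t \tag{3}$$

$$X_t\le (d_1+\dots+d_K)\,Y_t \tag{4}$$

$$0\le L_k\le d_k \tag{5}$$

$$Y_t\in\{0,1\},\qquad X_t,\ I_t,\ B_t,\ E_t\ge 0. \tag{6}$$

Constraints (2) are the balance equations of [1] summed over the first $t$ periods, with no initial stock or backlog. Constraints (3) are the time window constraints of [1]. Thus (1)–(6) is ULS-TW-ELB. It becomes ULS-TW-EL when all $b_t=\infty$, and ULS-TW-EB when all $l_t=\infty$. A backlog may remain at the end of the horizon, unless it is excluded by taking $b_T=\infty$.

### 2.2 Illustrative example

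We borrow the ULS-TW-EL instance of [1], with the order quantities implied by the tables of that paper. It has $T=5$, $p_t=2$, $h_t=4$, $b_t=\infty$, and

$$s=(500,5000,5000,5000,500),\quad e=(20,40,20,10,10),\quad l=(100,100,70,30,30).$$

Table 1 lists the orders. The instance is solved in Section 4.2.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $[r_k,u_k]$ | [1,1] | [1,2] | [2,2] | [2,3] | [3,3] | [3,4] | [4,4] | [5,5] |
| $d_k$ | 10 | 40 | 15 | 30 | 35 | 60 | 15 | 20 |

Table 1: Orders of the example

## 3 Structural optimality properties

### 3.1 Ordered time windows and sequences of periods

The NCS assumption is used only through the following known fact [1, 5].

**Property 1.** *The orders can be numbered so that $r_1\le\dots\le r_K$ and $u_1\le\dots\le u_K$. Moreover, $K\le 2T-1$.*

*Proof.* Any two of the distinct pairs $(r_k,u_k)$ are comparable componentwise. Hence the sums $r_k+u_k$ are distinct elements of $\{2,\dots,2T\}$, and sorting by these sums gives the numbering. $\square$

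We use this numbering from now on. We also add a dummy period $T+1$ with $s_{T+1}=p_{T+1}=0$. Serving a unit in that period means leaving it in the final backlog.

**Definition 1.** *For $1\le t\le T+1$, the unit cost of serving order $k$ in period $t$ is*

$$c_k(t)=p_t+\sum_{t\le j<u_k}h_j+\sum_{u_k\le j<t}b_j+\sum_{t\le j<r_k}e_j, \tag{7}$$

*and the capped cost of the order is $w_k(t)=d_k\min\{c_k(t),\,l_{u_k}\}$.*

**Definition 2.** *A sequence is any $\sigma=(t_1,\dots,t_K)\in\{1,\dots,T+1\}^K$. Its price is*

$$\Phi(\sigma)=\sum_{k=1}^K w_k(t_k)\;+\;s_{t_1}+\sum_{k\ge2:\ t_k\ne t_{k-1}}s_{t_k}. \tag{8}$$

So a setup is charged once for each run of equal consecutive terms.

### 3.2 Equivalence between solutions and sequences

**Lemma 1.** *Let $\sigma$ be any sequence. Lose order $k$ entirely if $l_{u_k}<c_k(t_k)$, and otherwise serve it entirely in period $t_k$. This gives a feasible solution of cost at most $\Phi(\sigma)$.*

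*Proof.* Set $L_k=d_k$ for lost orders and $L_k=0$ for served orders. For $j\le T$, let $X_j$, $I_j$, $B_j$, $E_j$ be the total quantities of the served orders that satisfy, respectively,

$$t_k=j,\qquad t_k\le j<u_k,\qquad u_k\le j<t_k,\qquad t_k\le j<r_k .$$

Let $Y_j=1$ exactly when $X_j>0$. Then (4)–(6) hold.

At the end of period $j$, $I_j$ counts the units produced but not due, and $B_j$ those due but not produced. This gives (2). Next, $P_j-E_j$ counts the units that are produced and released, while the units in $B_j$ are released and not produced. This gives (3).

By (7), the terms of (1) other than setups add up to $\sum_k w_k(t_k)$. Every period with $Y_j=1$ occurs in $\sigma$, so (8) charges its setup at least once. $\square$

The converse is the core of the argument.

**Lemma 2.** *For every feasible solution, there is a nondecreasing sequence whose price is at most the cost of the solution.*

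*Proof.* Lay the quantities that are not lost end to end on the real line, so that order $k$ occupies

$$J_k=[Q_{k-1},Q_k],\qquad\text{where } Q_k=\sum_{i\le k}(d_i-L_i).$$

An entirely lost order occupies a single point. For $z\ge0$, let $\tau(z)$ be the first period $t\le T$ with $P_t>z$, or $T+1$ if there is none. The step function $\tau$ is nondecreasing. If $\tau(z)=t\le T$, then $X_t>0$, so $Y_t=1$ by (4).

By Property 1, the orders due by a period $j\le T$ form an initial part of the list, and so do the orders released by $j$. Hence, for $z$ in the interior of $J_k$,

$$\tau(z)\le j\iff z<P_j,\qquad u_k\le j\iff z<U_j,\qquad r_k\le j\iff z<R_j .$$

We can therefore read from (7) where each cost coefficient occurs in $c_k(\tau(z))$, and the answer does not depend on $k$:

| Coefficient | Occurs when | Length of this range |
|---|---|---|
| $p_j$ | $P_{j-1}\le z<P_j$ | $X_j$ |
| $h_j$ | $U_j\le z<P_j$ | at most $I_j$, by (2) and (6) |
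| $b_j$ | $P_j\le z<U_j$ | at most $B_j$, by (2) and (6) |
| $e_j$ | $R_j\le z<P_j$ | at most $E_j$, by (3) and (6) |

The intervals $J_k$ have disjoint interiors, so

$$\sum_{k=1}^K\int_{J_k}c_k(\tau(z))\,dz\ \le\ \sum_{j=1}^T\big(p_jX_j+h_jI_j+b_jB_j+e_jE_j\big). \tag{9}$$

Now choose $z_k\in J_k$ minimizing $c_k(\tau(z))$, which takes finitely many values, and put $t_k=\tau(z_k)$. Since $J_k$ has length $d_k-L_k$,

$$w_k(t_k)\ \le\ l_{u_k}L_k+(d_k-L_k)\,c_k(t_k)\ \le\ l_{u_k}L_k+\int_{J_k}c_k(\tau(z))\,dz. \tag{10}$$

As $z_1\le\dots\le z_K$, the sequence $(t_1,\dots,t_K)$ is nondecreasing. Thus (8) charges each period at most once, and it charges a period $t\le T$ only if $Y_t=1$. These charges total at most $\sum_t s_tY_t$. Summing (10) over $k$ and applying (9) bounds the rest of (8) by the rest of (1). $\square$

**Theorem 1.** *With NCS windows and nonnegative costs, the optimal value of (1)–(6) is the minimum of $\Phi$ over all sequences. Moreover, in some optimal solution every order is either entirely lost or entirely served in one period (possibly the dummy period, if $b_T<\infty$), and the served orders are served in the order of their indices.*

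*Proof.* Let $\sigma^*$ have the least price among nondecreasing sequences. By Lemma 2, no feasible solution costs less than $\Phi(\sigma^*)$. The solution that Lemma 1 builds from $\sigma^*$ is therefore optimal, has cost $\Phi(\sigma^*)$, and has the stated form. This cost is finite, since every order could be served in its due period. By Lemma 1 again, no sequence has a price below the optimal value. $\square$

The second assertion recovers the non-splitting and ordering properties of [1] (Theorems 1 and 2 and Corollary 1 there). Only the first assertion is needed below.

**Remark.** The problem can also be stated with earmarked units: orders may be split, and each unit made for order $k$ in period $t$ costs $c_k(t)$. The counting in Lemma 1 applies unit by unit, so every such plan gives a feasible solution of (1)–(6) of the same cost. The optimal solution above is itself such a plan, so it is optimal under both readings.

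## 4 Dynamic programming algorithm

### 4.1 Solving the ULS-TW-EL, ULS-TW-EB and ULS-TW-ELB problems

**Definition 3.** *$F(k,t)$ is the least price (8) of a sequence $(t_1,\dots,t_k)$ for the first $k$ orders with $t_k=t$, and $m_k=\min_t F(k,t)$. Initially, $F(0,t)=\infty$ and $m_0=0$.*

Order $k$ either continues the run of order $k-1$ or starts a new run and pays a setup. Hence

$$F(k,t)=w_k(t)+\min\{F(k-1,t),\ m_{k-1}+s_t\}. \tag{11}$$

The second alternative need not exclude $t_{k-1}=t$, because $s_t\ge0$ makes that choice no better than the first alternative.

**Algorithm 1** solving (1)–(6)

1. Number the orders as in Property 1. Set $m_0\leftarrow0$ and $F(0,t)\leftarrow\infty$ for all $t$.
2. **For** $k=1$ to $K$: compute $w_k(t)$ and then $F(k,t)$ by (11) for $t=1,\dots,T+1$. Store $m_k$ and the first period $a_k$ that attains it.
3. Set $t_K\leftarrow a_K$.
4. **For** $k=K$ down to $2$: set $t_{k-1}\leftarrow t_k$ if $F(k-1,t_k)<m_{k-1}+s_{t_k}$, and $t_{k-1}\leftarrow a_{k-1}$ otherwise.
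5. Return the solution that Lemma 1 builds from $(t_1,\dots,t_K)$.

**Theorem 2.** *With NCS windows and nonnegative costs, Algorithm 1 finds an optimal solution of each of ULS-TW-EL, ULS-TW-EB and ULS-TW-ELB in $O(T^2)$ time.*

*Proof.* Steps 3 and 4 retrace the minimizing choices in (11), so they produce a sequence of price $m_K=\min\Phi$. By Lemma 1 and Theorem 1, the returned solution is optimal.

For fixed $k$, the quantity $c_k(t)-p_t$ is zero at $t=u_k$ and gains at most two terms each time $t$ moves one period away from $u_k$. All the values $w_k(t)$, and then all the values $F(k,t)$, are thus obtained in $O(T)$ time. Step 5 also takes $O(T)$ time per order. Since $K\le 2T-1$, the total time, including the sorting, is $O(T^2)$. $\square$

### 4.2 Implementation of Algorithm 1 on Example 2.2

Table 2 shows $F(k,t)$, with the retraced sequence in bold.

| $t\ \backslash\ k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
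|---|---|---|---|---|---|---|---|---|
| 1 | **520** | **760** | **1150** | **2050** | **4500** | **6300** | **6750** | 7350 |
| 2 | 6000 | 5600 | 5630 | 5810 | 7420 | 9220 | 9670 | 10270 |
| 3 | 6000 | 9520 | 7260 | 6210 | 6280 | 6640 | 7030 | 7630 |
| 4 | 6000 | 9520 | 7260 | 8250 | 9500 | 9620 | 9650 | 9970 |
| 5 | 1500 | 5020 | 2760 | 3750 | 5000 | 6800 | 7250 | **7290** |
| 6 (dummy) | 1000 | 4520 | 2260 | 3250 | 4500 | 6300 | 6750 | 7350 |

Table 2: Values of $F(k,t)$ for the example

The sequence is $(1,1,1,1,1,1,1,5)$, with price 7290. Orders 6 and 7 are attached to period 1 but are lost, because $c_6(1)=74$ and $c_7(1)=94$ exceed $l_4=30$. Orders 1 to 5 are produced in period 1 and order 8 in period 5. The plan and its cost agree with those reported in [1].

## 5 Conclusion

For non-inclusive windows and nonnegative costs, the $O(T^2)$ bound of Absi, Kedad-Sidhoum and Dauzère-Pérès follows from two short lemmas and recursion (11). Early production, backlog and lost sale enter the recursion only through the numbers $w_k(t)$, so one proof and one algorithm cover the three problems. The argument relies on the released orders and the due orders being initial parts of the same list. This fails for customer specific windows, which are outside the scope of both [1] and the present proof.
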